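\documentclass[10pt]{llncs}
\usepackage{enumerate,amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\PSAT}{\Pi_2\mathrm{SAT}}
\newcommand{\Ptwo}{\Pi_2^{\mathrm{P}}}
\newcommand{\Dtwo}{\Delta_2^{\mathrm{P}}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{On the complexity of QCSP(Inv($\mathbb{A}$)): infinitely many degrees unless the polynomial hierarchy collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For a finite idempotent algebra $\mathbb{A}$, Martin showed that $\QCSP(\Inv(\mathbb{A}))$, with relations written in DNF, is in NP or is co-NP-hard. We prove that this dichotomy cannot be refined to a finite classification, provided $\Dtwo\neq\Ptwo$. Under that assumption, and on one fixed finite domain, every countable partial order embeds in the polynomial-time Turing degrees of these problems. Under the same assumption it is undecidable, given a finite structure $\mathcal{B}$, whether $\QCSP(\Inv(\Pol(\mathcal{B})))$ is $\Ptwo$-hard. Unconditionally, for each $d\geq 2$, one of these problems is Turing equivalent to $\forall\exists$-satisfiability with $\log^d n$ universal variables. Our algebras are polymorphism clones of finite structures of finite signature, and the results hold whether relations are given by their tuples, in DNF, by quantifier-free formulas or by circuits.
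\end{abstract}

\section{Introduction}

This paper asks whether the Revised Chen Conjecture can be completed to a classification of quantified constraint satisfaction problems (QCSPs). We show that it cannot, unless the polynomial hierarchy collapses.

Chen \cite{Meditations} conjectured that the QCSP of a finite structure with all constants is in NP when its polymorphisms have polynomially generated powers (PGP), and Pspace-complete when they do not. Using Zhuk's gap theorem for generating sets \cite{ZhukGap}, Martin proved a version in which the input may use every invariant relation, written in DNF.

\begin{theorem}[Revised Chen Conjecture \cite{Martin,CMMZ}]
\label{thm:martin}
For a finite idempotent algebra $\mathbb{A}$, the problem $\QCSP(\Inv(\mathbb{A}))$ is in NP when $\mathbb{A}$ has PGP, and co-NP-hard when it does not.
\end{theorem}

The original conjecture has since been refuted by Zhuk and Martin \cite{Monsters}, who found finite signatures with co-NP-complete, DP-complete and $\Theta_2^{\mathrm{P}}$-complete QCSPs. Zhuk \cite{ZhukPi2} added a $\Ptwo$-complete example, and proved that every such QCSP is in $\Ptwo$ or Pspace-complete. He asked whether these four classes, together with P, NP and Pspace, are all that occur.

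The problems $\QCSP(\Inv(\mathbb{A}))$ are the natural place to hope for a finite list of this kind. The complexity of a finite signature is sensitive to the length of primitive positive definitions, and passing to $\Inv(\mathbb{A})$ makes a relation available however long its definition is. For instance, there is a three-element $\mathcal{B}$ without PGP whose QCSP is in P, while $\QCSP(\Inv(\Pol(\mathcal{B})))$ is co-NP-hard \cite[Section 1.1]{CMMZ}. The first case of Theorem~\ref{thm:martin} reduces to the CSP \cite{Martin}. Our main result concerns the second.

\begin{theorem}
\label{thm:all}
There is a finite set $A$ with the following properties. Let $\mathcal{B}$ range over the structures on $A$ that have finite signature and all constants, and let $\mathbb{A}=\Pol(\mathcal{B})$. Relations may be encoded by their tuples, in DNF, by quantifier-free formulas or by circuits.
\begin{enumerate}[(a)]
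\item For each $d\geq 2$, some $\QCSP(\Inv(\mathbb{A}))$ is polynomial-time Turing equivalent to $\forall\exists$-satisfiability of circuits of size $n$ with at most $\log^d n$ universal variables.
\item If $\Dtwo\neq\Ptwo$, then every countable partial order embeds in the polynomial-time Turing degrees of those problems $\QCSP(\Inv(\mathbb{A}))$ that are neither in $\Dtwo$ nor $\Ptwo$-hard.
\item If $\Dtwo\neq\Ptwo$, then it is undecidable, given $\mathcal{B}$, whether $\QCSP(\Inv(\mathbb{A}))$ is $\Ptwo$-hard, and also whether it is in $\Dtwo$.
\end{enumerate}
\end{theorem}

Here $\Dtwo=\mathrm{P}^{\mathrm{NP}}$. The assumption in (b) says that the polynomial hierarchy does not collapse to $\Dtwo$. In all our examples $\QCSP(\mathcal{B})$ is Turing equivalent to $\QCSP(\Inv(\mathbb{A}))$. Under the same assumption, then, the list in Question~4 of \cite{ZhukPi2} is incomplete and the dichotomy of Question~5(1) fails, and neither is repaired by making all invariant relations available.

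The idea is to let the universal player switch on an NP-hard problem, but only by playing in an affine space over $\mathbb{F}_2$. A formula that defines such a space must contain a derivation bounding its dimension, and the universal player wins against any faulty derivation. The bound is in terms of the number of \emph{free} variables, so it survives arbitrarily long definitions. Our algorithm never sees these definitions. It learns a winning strategy from the relation alone and then verifies it.

Several ingredients are borrowed. A value that disables gates appears in \cite{Monsters,ZhukPi2}. An NP-hard relation with an extra trivial solution, controlled from one side by universal variables, is used in Zhuk's six-element example \cite[Section 4]{ZhukPi2}. The problems in (a) are second-level versions of the limited nondeterminism of Kintala and Fischer \cite{KF}. The diagonalisation for (b) is Ladner's \cite{Ladner}, arranged for embeddings as in \cite{AmbosSpies}. For CSPs on infinite domains, non-dichotomy goes back to Bodirsky and Grohe \cite{BG}.

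\section{Preliminaries}

An input to $\QCSP(\mathcal{B})$ is a prenex sentence built from $\forall$, $\exists$, $\wedge$, equality and the relations of $\mathcal{B}$. The question is whether it is true. We write $\Pol(\mathcal{B})$ for the algebra of all polymorphisms of $\mathcal{B}$. It is idempotent when $\mathcal{B}$ has all constants, that is, all singleton unary relations. We write $\Inv(\mathbb{A})$ for the set of relations preserved by $\mathbb{A}$. On a finite domain, a non-empty relation is in $\Inv(\Pol(\mathcal{B}))$ exactly when it has a primitive positive (pp) definition over $\mathcal{B}$ \cite{BKKR,Geiger}.

In an input to $\QCSP(\Inv(\mathbb{A}))$ each relation comes with an encoding and is promised to be invariant. All four encodings in Theorem~\ref{thm:all} convert in polynomial time to a circuit that tests membership. We prove upper bounds for circuits, and our lower bounds use a fixed finite set of relations. The choice of encoding therefore plays no further part.

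Logarithms are to base $2$. A family $(H_i)_{i\in\mathbb{N}}$ of functions $\mathbb{N}\to\mathbb{N}$ is \emph{admissible} if each $H_i$ is non-decreasing, $H_i(J)\leq J$, and $H_i(J)$ can be computed from $i$ and $J$ in space $O(\log(i+J+2))$. For a member $H$ of such a family, put $p_H(0)=1$ and
\[ p_H(m)=\sum_{k=0}^{K}\binom{m}{k},\qquad\mbox{where } K=2^{H(\lceil\log m\rceil)}. \]
Thus $m+1\leq p_H(m)\leq 2^m$. The problem $\PSAT[H]$ takes a Boolean circuit $\phi(\alpha,\alpha')$, where $\alpha$ has $m$ bits. It asks whether $\phi$ has size at least $p_H(m)$ and $\forall\alpha\exists\alpha'\,\phi$ holds. This problem is NP-hard and in $\Ptwo$. We need three further observations.
\begin{itemize}
\item If $H$ is bounded, then $\PSAT[H]$ is $\Ptwo$-complete, by padding.
\item If $H(J)=J$ for all large $J$, then $p_H(m)=2^m$ for all large $m$. We can then try every $\alpha$, so $\PSAT[H]\in\Dtwo$.
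\item If $H\geq H'$, then $\PSAT[H]$ reduces to $\PSAT[H']$: test the size condition and pass on the circuit.
\end{itemize}

Let $\Sigma=\{0,1,2,3\}$ be the set of \emph{letters}. A \emph{flat} is a set
\[ V=\{a\in\Sigma^n : a|_U\in L\}, \]
where $U\subseteq\{1,\ldots,n\}$ and $L$ is a non-empty affine subspace of $\{0,1\}^U=\mathbb{F}_2^U$. Its \emph{support} is $U$ and its \emph{dimension} is that of $L$. Both are determined by $V$. For $a\in V$, let $a^V\in V$ agree with $a$ on $U$ and be $1$ elsewhere.

A \emph{decision list} on $\Sigma^n$ is a sequence of \emph{entries}. An entry consists of a conjunction of at most three atoms $x_u=e$, with $e\in\Sigma$, and a bit. The last conjunction is empty. The list outputs the bit of the first entry whose conjunction holds.

A \emph{gate system} has a finite set $Q$ of \emph{states}, disjoint from $\Sigma$ and containing two states $\acc$ and $\rej$. It also has finitely many \emph{gates}, which are partial functions $\Sigma^k\times Q^l\to Q$. The \emph{wires} in variables $x_1,\ldots,x_n$ are the total functions $\Sigma^n\to Q$ obtained as follows. Constant functions are wires. If we substitute variables or letters for the letter arguments of a gate, and wires for its state arguments, then the result is a wire \emph{provided it is defined on all of $\Sigma^n$}. A wire $w$ is \emph{final} if its values lie in $\{\acc,\rej\}$, and then we put $V(w)=w^{-1}(\acc)$.

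\section{Results}

Theorem~\ref{thm:all} will follow from a general statement.

\begin{theorem}
\label{thm:realise}
Let $(H_i)$ be an admissible family. There are a finite set $A$ and structures $\mathcal{B}_i$ on $A$, with finite signature and all constants, such that $\mathcal{B}_i$ is computable from $i$ and the problems
\[ \QCSP(\mathcal{B}_i),\qquad \QCSP(\Inv(\Pol(\mathcal{B}_i))),\qquad \PSAT[H_i] \]
are polynomial-time Turing equivalent.
\end{theorem}

The construction uses the following lemma, whose proof is given in Section~\ref{sec:gates}.

\begin{lemma}
\label{lem:gates}
Let $(H_i)$ be an admissible family. There are gate systems $\mathcal{G}_i$, computable from $i$ and all on the same set $Q$, with the following properties, where $p=p_{H_i}$.
\begin{enumerate}[(G1)]
\item The states can be encoded injectively by bit strings of a fixed length so that each bit of each wire is computed by a decision list.
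\item If $w$ is a final wire in $n$ variables, then $V(w)$ is empty or is a flat whose dimension $d$ satisfies $p(d)\leq n+1$.
\item Given $m$, one can construct, in time polynomial in $p(m)$, a sequence of gate applications defining a final wire $w$ such that the projection of $V(w)$ to the first $2m$ coordinates is $\{(\alpha,\overline{\alpha}):\alpha\in\{0,1\}^m\}$. Here $\overline{\alpha}$ is the bitwise complement of $\alpha$.
\end{enumerate}
\end{lemma}

Fix $i$, and write $H=H_i$ and $p=p_H$. Let $A$ be the disjoint union $\Sigma\cup Q\cup\{+,-,\bot\}$. The structure $\mathcal{B}=\mathcal{B}_i$ has all constants and the following relations.
\begin{itemize}
\item For each gate $\gamma$ of $\mathcal{G}_i$, a relation $R_\gamma(e_1,\ldots,e_k,w_1,\ldots,w_l,w)$. It says that $w_1,\ldots,w_l,w\in Q\cup\{\bot\}$ and that, if all $e_j$ are letters and all $w_j$ are states, then $\gamma(e_1,\ldots,e_k,w_1,\ldots,w_l)$ is defined and equals $w$.
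\item $\mathrm{Sw}=\{(\acc,+),(\acc,-),(\rej,\bot),(\bot,+),(\bot,-),(\bot,\bot)\}$.
\item $\mathrm{Nae}$, consisting of $(\bot,\bot,\bot)$ and the non-constant triples over $\{+,-\}$.
\item $\mathrm{Ctl}=(A\times\{+,-,\bot\})\setminus\{(1,-)\}$.
\end{itemize}
The positions $e_j$ of $R_\gamma$ and the first position of $\mathrm{Ctl}$ are \emph{letter positions}. Every other position excludes some element of $A$. A true atom stays true if letters in letter positions are replaced by non-letters. For $a\in A^n$, let $\hat a\in\Sigma^n$ be obtained by replacing each non-letter by $1$. The \emph{type} of $+$ and of $-$ is \emph{live}, and every other element is its own type.

We first describe the invariant relations that can be the matrix of a true sentence.

\begin{lemma}
\label{lem:structure}
Let $R(x_1,\ldots,x_n,y_1,\ldots,y_r)$ be in $\Inv(\Pol(\mathcal{B}))$. Suppose its projection to the $x$-coordinates is $A^n$, and that it entails no equation $y_j=x_u$. Then there are functions $t_1,\ldots,t_r$ from $\Sigma^n$ to types with the following properties, where $V_j$ is the set on which $t_j$ is live.
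\begin{enumerate}[(i)]
\item For each $a\in\Sigma^n$, some $(a,b)\in R$ has $b_j$ of type $t_j(a)$ for all $j$. If $t_j$ is not constantly $\bot$, then every $(a,b)\in R$ with $a\in\Sigma^n$ has $b_j$ of type $t_j(a)$.
\item If $V_j$ is empty, then $t_j$ is constant or a wire. Otherwise $V_j$ is a flat whose dimension $d$ satisfies $p(d)\leq n+1$, and $t_j$ is $\bot$ outside $V_j$.
\item Let $a\in A^n$. For each $V\in\{V_1,\ldots,V_r\}$ containing $\hat a$, choose any $b^V$ with $(\hat a^V,b^V)\in R$. Put $b_j=b^{V_j}_j$ if $\hat a\in V_j$, and $b_j=t_j(\hat a)$ otherwise. Then $(a,b)\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a pp-definition of $R$, of any length, and remove its equalities by identifying variables. By the hypotheses, no $x_u$ is identified with another free variable, and the $x_u$ occur only in letter positions. Call all other variables \emph{inner}. A \emph{solution over} $a$ is an assignment that satisfies all atoms and gives $x$ the value $a$. There is one for every $a$.

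Define the \emph{grounded} variables inductively. A variable $v$ with an atom $v=q$, for $q\in Q$, is grounded. So is the last argument of an atom $R_\gamma$ whose state arguments are grounded and each of whose letter arguments is some $x_u$ or is set to a letter by a constant atom. By induction, each grounded $v$ has a wire $w_v$ such that $v$ equals $w_v(a)$ in every solution over $a\in\Sigma^n$. The gates in this induction are defined everywhere because solutions exist for every $a$.

An \emph{anchor} is an inner variable that has a constant atom, or is grounded, or is the second argument of an $\mathrm{Sw}$ atom whose first argument is grounded. Join two inner variables when they share a $\mathrm{Nae}$ atom, and call the connected components \emph{blocks}. In a solution, all variables of a block have the same type.

If the block of $v$ contains an anchor, then the type of $v$ is the same in all solutions over $a\in\Sigma^n$, and we call it $t_v(a)$. This function is constant, or a wire, or live on some $V(w)$ and $\bot$ elsewhere. If the block has no anchor, put $t_v=\bot$. Take $t_j=t_{y_j}$. The second sentence of (i) is now clear. Part (ii) follows from (G2), noting that $\Sigma^n$ is a flat of dimension $0$, and it holds for all inner variables.

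Take a solution over $a\in\Sigma^n$ and reset every block without an anchor to $\bot$. We claim that the result is a solution. Constant, $\mathrm{Nae}$ and $\mathrm{Ctl}$ atoms stay true, and every position still holds a permitted value. After the reset, an inner variable holding a letter has a constant atom, and one holding a state is grounded. So, if an atom $R_\gamma$ still has letters and states in all its inputs, then its output is grounded and the atom is unchanged. Similarly, an $\mathrm{Sw}$ atom whose first argument still holds a state is unchanged. The remaining $R_\gamma$ and $\mathrm{Sw}$ atoms are true by definition. This proves the claim, and with it (i).

For (iii), start from a reset solution $s$ over $\hat a$. Consider a block that is live in $s$. It has an anchor, and it is live exactly over the points of some flat $V$ containing $\hat a$. Fix one solution $s^V$ over $\hat a^V$ for each such $V$, extending $(\hat a^V,b^V)$ when $V$ is among the $V_j$. The block is live in $s^V$, and we replace its values in $s$ by those in $s^V$. Do this for all live blocks.

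No type changes, so the $R_\gamma$ and $\mathrm{Sw}$ atoms stay true. Each constant or $\mathrm{Nae}$ atom lies within one block, so it stays true. Now take an atom $\mathrm{Ctl}(e,z)$ where $s(e)=1$ and $z$ received its value from $s^V$. Either $e$ has the atom $e=1$, or $e=x_u$ with $\hat a_u=1$, whence $\hat a^V_u=1$. In both cases $s^V(e)=1$, so $s^V(z)\neq -$. We therefore have a solution over $\hat a$. Replacing $\hat a$ by $a$ only changes letters to non-letters in letter positions, and (iii) follows.
\qed
\end{proof}

\begin{theorem}
\label{thm:easy}
$\QCSP(\Inv(\Pol(\mathcal{B})))$ is solvable in polynomial time with an oracle for $\PSAT[H]$.
\end{theorem}

\begin{proof}
The oracle is NP-hard, so we may ask NP questions and find their witnesses. Let the input have universal variables $x_1,\ldots,x_n$ and existential variables $y_1,\ldots,y_r$, quantified in any order. Its matrix defines an invariant relation $R$, for which we have a circuit.

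\emph{Removing copies.} Suppose $R$ entails $y_j=x_u$. If $y_j$ is quantified before $x_u$, reject. Otherwise substitute $x_u$ for $y_j$. This preserves truth and invariance. Repeat until no such equation is entailed.

\emph{Learning.} If the sentence is true, then Lemma~\ref{lem:structure} now applies. We show how to find circuits for the $t_j$, and equations for the $V_j$, in polynomial time in that case. If the procedure fails or exceeds its time bound, we reject.

Ask whether two tuples of $R$ with the same $a\in\Sigma^n$ have different types at $y_j$. If so, $t_j$ is constantly $\bot$ by (i). If not, $t_j(a)$ can be read from any $(a,b)\in R$. An NP question then finds a point where $t_j$ disagrees with a given hypothesis, if there is one. Another tells us whether $V_j$ is empty.

Suppose $V_j$ is not empty. We keep the least flat containing the points of $V_j$ found so far. Its support $U$ consists of the coordinates where all these points lie in $\{0,1\}$, and $L$ is their affine span on $U$. We ask for a point of $V_j$ outside this flat until there is none. Each new point lowers $|U|+\mathrm{codim}\,L$, so at most $2n+1$ points are needed.

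Suppose $V_j$ is empty. Extend the encoding of (G1) to $A$ by adding bits that vanish on $Q$. Each bit of $t_j$ is then a decision list, and we learn it by the standard method \cite{HSW,Blum}. Give each of the $O(n^3)$ possible entries rank $1$. The hypothesis answers according to an applicable entry of least rank, breaking ties in a fixed way. On a counterexample, raise the rank of the entry used by one. By induction, the $k$th entry of the target list never has rank above $k$. Indeed, if it is used at rank $k$, then no earlier entry of the target applies, so its answer is right. The target may be taken to have length $O(n^3)$, and its last entry always applies. Hence only entries of rank $O(n^3)$ are used, and there are $O(n^6)$ counterexamples.

\emph{Verifying.} From here on $t_j$ and $V_j$ denote the objects that were computed. By construction $t_j$ is live exactly on $V_j$. Reject if some $V_j$ has dimension $d$ with $p(d)>n+1$. Otherwise accept exactly when the following hold.
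\begin{enumerate}[(1)]
\item Each $t_j$ depends only on the variables $x_u$ quantified before $y_j$.
\item For each $j$ and each $a\in V_j$, there is $b$ with $(a^{V_j},b)\in R$.
\item Statement (iii) of Lemma~\ref{lem:structure} is true.
\end{enumerate}
Conditions (1) and (3) are co-NP questions. In (2) the points $a^{V_j}$ are parametrised by $d$ bits. So, for each $j$, we have one instance of $\PSAT[H]$, once the circuit is padded to size at least $n+1$.

Suppose the sentence is true. Then (2) is immediate and (3) comes from the lemma. By (i), each $t_j$ is constant or is the type of the move made at $y_j$ by a winning strategy. This gives (1), so we accept.

Conversely, suppose we accept. Fix a witness $b$ in (2) for each pair consisting of a flat $V$ and a point $a^V$. Against a play $a\in A^n$, let the existential player choose $y_j$ as in (iii), using these witnesses. By (3) she wins, provided her choices depend only on earlier variables. By (1) this is so for $t_j(\hat a)$, and hence for the test $\hat a\in V_j$. Membership in $V_j$ depends on every coordinate of its support, since changing such a coordinate to $2$ leaves the flat. So the whole support is quantified before $y_j$, and $\hat a^{V_j}$ is known in time as well.
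\qed
\end{proof}

\begin{theorem}
\label{thm:hard}
$\PSAT[H]$ reduces to $\QCSP(\mathcal{B})$ by a polynomial-time many-one reduction.
\end{theorem}

\begin{proof}
Let $\phi(\alpha,\alpha')$ have $m$ universal bits. If its size is below $p(m)$, output a false sentence. Otherwise we have time to construct the wire $w$ of (G3), in variables $x_1,\ldots,x_n$. Write an atom $R_\gamma$ for each gate application, with a new output variable, and use constant atoms for fixed letters and states. Let $v$ be the variable for $w$.

Read $+$ as true and $-$ as false. Not-all-equal together with the constant true expresses every Boolean gate \cite{Schaefer}. So we can write a system of not-all-equal constraints, on variables including $z_0,z_1,\ldots,z_{2m}$, whose solutions with $z_0=+$ project on $z_1,\ldots,z_{2m}$ to
\[ \{(\alpha,\overline{\alpha}) : \exists\alpha'\,\phi(\alpha,\alpha')\}. \]
Write these constraints with $\mathrm{Nae}$. Add $\mathrm{Sw}(v,z)$ for every variable $z$ of the system. Add also $\mathrm{Ctl}(1,z_0)$, and $\mathrm{Ctl}(x_u,z_u)$ for $1\leq u\leq 2m$. Quantify $x_1,\ldots,x_n$ universally, and then all other variables existentially.

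It suffices to consider plays $a\in\Sigma^n$, since an answer to $\hat a$ is an answer to $a$. The gate atoms then have a unique solution, in which $v=w(a)$. If $a\notin V(w)$, we may set every $z$ to $\bot$. If $a\in V(w)$ begins with $(\alpha,\overline{\alpha})$, then every $z$ must be live. Given the $\mathrm{Nae}$ atoms, the $\mathrm{Ctl}$ atoms say precisely that $z_0=+$ and $(z_1,\ldots,z_{2m})=(\alpha,\overline{\alpha})$. So there is an answer exactly when $\exists\alpha'\,\phi(\alpha,\alpha')$. Every $\alpha$ occurs, by (G3).
\qed
\end{proof}

Theorems~\ref{thm:easy} and~\ref{thm:hard} prove Theorem~\ref{thm:realise}. It remains to choose the functions $H_i$.

\begin{proposition}
\label{prop:polylog}
There is an admissible family $(H_d)$ such that, for $d\geq2$, the problem $\PSAT[H_d]$ is polynomial-time equivalent to $\forall\exists$-satisfiability of circuits of size $n$ with at most $\log^d n$ universal variables.
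\end{proposition}

\begin{proof}
Put $H_0=H_1=0$. For $d\geq 2$ put
\[ H_d(J)=\max_{0\leq j\leq J}\big(\lfloor j/d\rfloor-\lfloor\log(j+1)\rfloor\big). \]
For fixed $d$ this is $J/d-\log J+O(1)$, so $K=\Theta(m^{1/d}/\log m)$. From $(m/K)^K\leq p_{H_d}(m)\leq(m+1)^K$ we get $\log p_{H_d}(m)=\Theta(m^{1/d})$. The two size conditions therefore differ only by polynomial padding.
\qed
\end{proof}

Identify the natural numbers with the non-empty binary words. Write $i\preceq j$ if the periodic sequence $iii\cdots$ is pointwise at most $jjj\cdots$. This preorder is decidable in space linear in the length of the words. Its quotient is the countable atomless Boolean algebra, in which every countable partial order embeds.

\begin{proposition}
\label{prop:ladner}
There is an admissible family $(H_i)$ such that, if $\Dtwo\neq\Ptwo$, then $\PSAT[H_i]$ is polynomial-time Turing reducible to $\PSAT[H_j]$ exactly when $i\preceq j$.
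\end{proposition}

\begin{proof}
Use a standard pairing function to list all triples $(i_s,j_s,M_s)$, where $M_s$ is a clocked polynomial-time oracle machine. We will define $0=n_0<n_1<\cdots$ and put, for $n_s\leq J<n_{s+1}$,
\[ H_i(J)=\begin{cases} n_s & \mbox{if } i_s\preceq i,\\ J & \mbox{otherwise.}\end{cases} \]
These functions are non-decreasing and at most $J$. If $i\preceq j$ then $H_i\geq H_j$, which gives the required reduction.

Stage $s$ is a computation that begins by reading $n_0,\ldots,n_s$. If $i_s\preceq j_s$, it stops. Otherwise let $H'_i$ be the functions that would result from $n_{s+1}=\infty$. The stage searches exhaustively for an input on which $M_s$, with oracle $\PSAT[H'_{j_s}]$, gives the wrong answer to $\PSAT[H'_{i_s}]$. Put $n_{s+1}=2^T$, where $T$ is the total running time of stages $0,\ldots,s$. If the stage never ends, put $n_{s+1}=\infty$ and stop the construction.

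To compute $H_i(J)$ for $J\geq 1$, run the stages for $\lfloor\log J\rfloor$ steps in all. The first unfinished stage $s$ satisfies $n_s\leq J<n_{s+1}$. The list $n_0,\ldots,n_s$ takes space $O(\log J)$, since all but its last member has already been read. Hence the family is admissible.

Now assume $\Dtwo\neq\Ptwo$ and $i_s\not\preceq j_s$. Then $H'_{i_s}$ is bounded, while $H'_{j_s}(J)=J$ for large $J$. So $M_s$ is trying to solve a $\Ptwo$-complete problem with a $\Dtwo$ oracle, and the search succeeds. The input found and all queries made on it are shorter than $n_{s+1}$. Below $n_{s+1}$ the functions $H'_i$ and $H_i$ agree. Thus $M_s$ does not reduce $\PSAT[H_{i_s}]$ to $\PSAT[H_{j_s}]$.
\qed
\end{proof}

\begin{proposition}
\label{prop:halting}
There is an admissible family $(H_i)$ such that $\PSAT[H_i]$ is $\Ptwo$-complete if the $i$th Turing machine halts on the empty tape, and is in $\Dtwo$ otherwise.
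\end{proposition}

\begin{proof}
Use machines with a fixed tape alphabet. Let $T_i\leq\infty$ be the running time of the $i$th machine, and put $H_i(J)=\min(J,2^{T_i})$. This is computed by simulating $O(\log(J+2))$ steps. It is bounded if the machine halts, and is the identity otherwise.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:all}]
Interleave the three families into one admissible family and apply Theorem~\ref{thm:realise}. Parts (a) and (c) follow from Propositions~\ref{prop:polylog} and~\ref{prop:halting}. For (b), adjoin a new least and a new greatest element to the given order, and embed the result by Proposition~\ref{prop:ladner}. Every $\PSAT[H]$ is NP-hard and in $\Ptwo$. So a degree strictly between two of these is neither in $\Dtwo$ nor $\Ptwo$-hard.
\qed
\end{proof}

\section{Gate systems that bound dimension}
\label{sec:gates}

We now prove Lemma~\ref{lem:gates}. The gates will be the rules of a small proof system. A derivation first splits a set of variables repeatedly, which measures the logarithm $J$ of its size. It then computes $H(J)$, and closes the set under pairwise sums $H(J)$ times. The letters $0$ and $1$ carry the data. The letters $2$ and $3$ serve to test that the derivation is correct.

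\subsubsection*{The counter program.}
A \emph{counter program} has finitely many counters and labelled instructions of four kinds:
\begin{itemize}
\item increment a counter and jump;
\item jump to one label if a counter is zero, and otherwise decrement it and jump to another;
\item \emph{emit} and jump;
\item halt.
\end{itemize}
A tape of $O(\log J)$ bits can be cut into a constant number of pieces, each held in a counter of value at most $J$. This is the usual simulation of space-bounded machines by counters \cite{FMR}. As the family is admissible, there is a single program, with labels $\mathrm{start}$ and $\mathrm{out}$, and a constant $c_0$, such that the following hold.
\begin{itemize}
\item If $J\geq i+c_0$, then from $\mathrm{start}$ with counters $(J,i,0,\ldots,0)$ the program emits exactly $H_i(J)$ times and halts. No counter exceeds $J$.
\item From $\mathrm{out}$ with counters $(h,0,\ldots,0)$ the program counts the first counter down, emits $h$ times and halts.
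\end{itemize}
Fix $i$, and put $H=H_i$, $p=p_H$ and $J_0=i+c_0$.

\subsubsection*{States and gates.}
There are three kinds of state. \emph{Sets} are the subsets of $\Sigma$. \emph{Bits} are true and false. A \emph{judgement} consists of a symbol, its parameters and a Boolean \emph{flag}. The forms are
\[ \Goal,\qquad \Sum(P,P',S),\qquad \Split(\kappa;P),\qquad \Run_\ell(\kappa;C_1,\ldots,C_q;S). \]
Here capital letters stand for sets, $\ell$ is a label, and $q$ is the number of counters. The \emph{context} $\kappa=(N,M,\beta,\beta')$ consists of two sets and two bits. The states $\acc$ and $\rej$ are $\Goal$ with flag true and false. Note that $Q$ does not depend on $i$.

There are gates for $e\mapsto\{e\}$, for the union of two sets, and for
\[ \cond(P,P',\beta)=\begin{cases}\mbox{false} & \mbox{if } 2\in P,\\ \mbox{true} & \mbox{if } 2\notin P \mbox{ and } 3\in P',\\ \beta & \mbox{otherwise.}\end{cases} \]
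All gates are undefined on arguments of the wrong kind. For $\kappa=(N,M,\beta,\beta')$ put
\begin{align*}
\kappa_N&=(N,N,\cond(N,N,\mbox{false}),\mbox{false}),\\
\kappa*P&=(N,P,\cond(P,P,\beta),\cond(M,P,\beta')).
\end{align*}
Let $\Succ(C,C')$ be the following condition, relative to $\kappa$:
\[ M\subseteq C\subseteq N,\qquad M\subseteq C'\subseteq N,\qquad (\beta\wedge\neg\beta')\Rightarrow(2\in C\Leftrightarrow 3\in C'). \]

The other gates come from rules, written with their premises to the left of $\vdash$.
\begin{align*}
&\mbox{(Add)} && \vdash\Sum(\{e\},\{e'\},\{e''\})\\
&\mbox{(Join)} && \Sum(P_1,P',S_1),\ \Sum(P_2,P',S_2)\vdash\Sum(P_1\cup P_2,P',S_1\cup S_2)\\
&\mbox{(Swap)} && \Sum(P',P,S)\vdash\Sum(P,P',S)\\
&\mbox{(Goal)} && \Sum(N,\{1\},S),\ \Split(\kappa_N;N)\vdash\Goal\\
&\mbox{(Split)} && \Split(\kappa;P_1),\ \Split(\kappa;P_2),\\
& && \quad\Split(\kappa*P_1;P_1),\ \Split(\kappa*P_2;P_2)\vdash\Split(\kappa;P_1\cup P_2)\\
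&\mbox{(Stop)} && \Run_{\mathrm{start}}(\kappa;M,D_i,N,\ldots,N;N)\vdash\Split(\kappa;\{e\})\\
&\mbox{(Stop$_j$)} && \Run_{\mathrm{out}}(\kappa;D_{H(j)},N,\ldots,N;N)\vdash\Split(\kappa;\{e\})
\end{align*}
Rule (Stop) has set variables $D_0,\ldots,D_{J_0}$, with side conditions $D_0=N$ and $\Succ(D_k,D_{k+1})$ for $k<J_0$. There is a rule (Stop$_j$) for each $j<J_0$. It has set variables $D_0,\ldots,D_j$, with side conditions $D_0=N$, $D_j=M$ and $\Succ(D_k,D_{k+1})$ for $k<j$.

Finally, each instruction $\ell$ gives rules with conclusion $\Run_\ell(\kappa;C_1,\ldots,C_q;S)$. For a halt there is no premise. Otherwise there is a premise $\Run_{\ell'}$, where $\ell'$ is the next label. Its parameters are those of the conclusion, except as follows.
\begin{itemize}
\item An increment of counter $k$ replaces $C_k$ by $C'$, with side condition $\Succ(C_k,C')$.
\item A test of counter $k$ gives two rules. The zero branch has side condition $C_k=N$. The other replaces $C_k$ by $C'$, with side condition $\Succ(C',C_k)$.
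\item An emit replaces $S$ by $S\cup S'$, and has a second premise $\Sum(S,S,S')$.
\end{itemize}

Call the letter, set and bit variables of a rule its \emph{slots}. The gate of the rule has one argument for each slot and one for each premise. It is defined when the side conditions hold and each premise argument is a judgement with the prescribed symbol and parameters. Its value is the conclusion. The flag of this value is true exactly when
\begin{itemize}
\item all premises have true flags;
\item all letter slots lie in $\{0,1\}$ and all set slots are subsets of $\{0,1\}$; and
\item in the case of (Add), $e+e'=e''$ modulo $2$.
\end{itemize}
This completes the definition of $\mathcal{G}_i$, which is computable from $i$.

\subsubsection*{Proof of (G1).}
The kind of a wire, and its symbol if it has one, do not depend on the input. Encode a state by its kind, its symbol, the membership bits of its sets, its bits and its flag, padded to a fixed length.

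A set-valued wire has the form $a\mapsto E\cup\{a_u:u\in U\}$ with $E\subseteq\Sigma$. So each membership bit is a constant or a disjunction of atoms. The gate $\cond$ adds entries to the front of a decision list, so bit-valued wires are decision lists. The parameters of a judgement-valued wire are wires of these two kinds. Its flag is a conjunction of conditions on at most three variables each. It is computed by listing the ways in which they can fail, followed by a last entry with value true.

\subsubsection*{Names and chains.}
A \emph{name} is a variable or one of the letters $0,1$. A set $P$ of names defines a set-valued wire, whose value at $a$ we denote $P(a)$. Any set-valued wire that takes some value inside $\{0,1\}$ is of this form. Moreover, $P(a)\subseteq P'(a)$ holds for all $a$ exactly when $P\subseteq P'$. To see this for a variable, give it the value $2$ and all other variables $0$. For $0$ and $1$, give every variable the value $2$. We therefore identify such wires with sets of names, and write $\var(P)$ for the set of variables in $P$.

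A \emph{chain} is a sequence $N=M_0\supseteq\cdots\supseteq M_J$ of sets of names. Its context is $\kappa_N*M_1*\cdots*M_J$, evaluated from the left. It is \emph{strict} if $\var(M_0)\supsetneq\cdots\supsetneq\var(M_J)\neq\emptyset$. Relative to a strict chain, a set $C$ of names \emph{represents} $c\in\{0,\ldots,J\}$ if $\var(C)=\var(M_c)$. A condition holds \emph{identically} if it holds at every $a\in\Sigma^n$.

\begin{lemma}
\label{lem:succ}
In the context of a chain $M_0,\ldots,M_J$, the following hold.
\begin{enumerate}[(i)]
\item $\Succ(M_c,M_{c+1})$ holds identically for $c<J$.
\item Suppose the chain is strict, $C$ and $C'$ are sets of names, and $\Succ(C,C')$ holds identically. If $C$ represents $c$, then $c<J$ and $C'$ represents $c+1$. If $C'$ represents $c$, then $c>0$ and $C$ represents $c-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e\in\{2,3\}$, let $\lambda_e$ be the largest $j$ with $e\in M_j(a)$, or $-1$ if there is none. We claim that $\beta$ says $\lambda_3\geq\lambda_2+1$ and $\beta'$ says $\lambda_3\geq\lambda_2+2$. This is clear for $J=0$. Now append $M_{J+1}$. The first inequality fails if $2\in M_{J+1}(a)$, and the second fails if $2\in M_J(a)$. Outside its own case of failure, each inequality holds if $3\in M_{J+1}(a)$, and otherwise neither $\lambda_2$ nor $\lambda_3$ has changed. These are the three cases of $\cond$, which proves the claim.

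So $\beta\wedge\neg\beta'$ says $\lambda_3=\lambda_2+1$. In that event $\lambda_2\geq c$ is equivalent to $\lambda_3\geq c+1$, which is (i).

For (ii), let the \emph{level} of a variable of $N$ be the largest $j$ for which it lies in $M_j$. Every level from $0$ to $J$ occurs. Give the value $3$ to a variable of level $0$, and $0$ to all others. Then $\Succ(C,C')$ shows that this variable is not in $C'$. Next give $2$ to a variable $u$ of level $j$, give $3$ to a variable $v$ of level $j+1$, and give $0$ to all others. This shows that $u\in C$ exactly when $v\in C'$. Finally, $C$ and $C'$ lie in $N$ and contain all variables of level $J$. Both assertions follow from these three facts.
\qed
\end{proof}

\subsubsection*{Proof of (G2).}
Let $w$ be a final wire with $V=V(w)$ non-empty. If $w$ is constant, then $V=\Sigma^n$ has dimension $0$. Otherwise unfold a construction of $w$ into a finite tree, following the premises. Each node is an application of a rule or a constant judgement, and the root is an application of (Goal). Wires are total. Hence all side conditions hold identically, and the parameters of each premise are identically those that its parent prescribes.

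At a point of $V$ every flag in the tree is true. So all letter slots hold names, and all set slots hold sets of names. Let $U$ be the set of variables occurring in these slots. Then $V$ is the flat with support $U$ defined by the equations of the (Add) nodes. Let $d$ be its dimension. We may assume $d\geq1$.

A subtree with conclusion $\Sum(P,P',S)$ has the following properties.
\begin{enumerate}[(S1)]
\item Every variable in its slots belongs to $P\cup P'\cup S$.
\item Each variable of $S$ equals, on $V$, the sum of a name in $P$ and a name in $P'$.
\item For all variables $u\in P$ and $v\in P'$, some name in $S$ equals $u+v$ on $V$.
\end{enumerate}
These hold for (Add) and are preserved by (Join) and (Swap). They hold vacuously for a constant judgement, whose parameters contain no variables.

Let $N$ be the set at the root. It is the first component of every context in the tree. Going down the tree, we see that the sets $M$, $P$, $P_1$, $P_2$, $\{e\}$ and $D_k$ at $\Split$ nodes are subsets of $N$. So are $M$ and the counter sets at $\Run$ nodes. The last parameter of $\Run$ starts as $N$, and grows only through $\Sum$ premises. By (S1) and (S2), every variable of $U$ is therefore, on $V$, an affine function of $\var(N)$. So we can choose variables $u_1,\ldots,u_d\in N$ that take all $2^d$ combinations of values on $V$.

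We now follow one branch of the tree, starting at the premise $\Split(\kappa_N;N)$ of the root. No node on this branch will be a constant judgement, because its context includes $N$, which contains a variable. At a node $\Split(\kappa;P)$ we maintain that $\kappa$ is the context of a strict chain $M_0,\ldots,M_J$ with
\[ P\subseteq M_J,\qquad \var(P)=\var(M_J),\qquad |\var(P)|\geq d/2^J. \]
This holds at the start with $J=0$. At an application of (Split), choose $P_k$ containing at least half of $\var(P)$. If it contains all of $\var(P)$, move to $\Split(\kappa;P_k)$. Otherwise move to $\Split(\kappa*P_k;P_k)$ and put $M_{J+1}=P_k$. Eventually we reach a stopping rule, where $P$ is a singleton. There $J\geq\lceil\log d\rceil$.

By Lemma~\ref{lem:succ}(ii), each $D_k$ in this rule represents $k$. If the rule is (Stop), then $J\geq J_0$, and the counter sets of its premise represent $(J,i,0,\ldots,0)$. If it is (Stop$_j$), then $D_j=M_J$ gives $j=J$, and they represent $(H(J),0,\ldots,0)$. Continue along the $\Run$ premises. By the same lemma, increments and decrements are exact, and a decrement is possible only on a positive counter. By strictness, the zero branch is possible only on a zero counter. So the branch follows the actual run of the program, and passes through exactly $H(J)$ emits.

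We claim that after $h$ emits the last parameter $S$ has this property: for every non-empty $I\subseteq\{1,\ldots,d\}$ with $|I|\leq 2^h$, some variable of $S$ equals $\sum_{k\in I}u_k$ on $V$. For $h=0$ we have $S=N$. At each emit the old variables are kept. A new set $I$ divides into two non-empty parts of size at most $2^h$, and (S3) gives a name for its sum. That name is a variable, since the sum is not constant on $V$. This proves the claim.

Different sets $I$ give different functions on $V$, and hence different variables. As $H(J)\geq H(\lceil\log d\rceil)$, we conclude that $n\geq p(d)-1$.

\subsubsection*{Proof of (G3).}
For $m=0$ take the constant wire $\acc$. Otherwise let $K=2^{H(\lceil\log m\rceil)}$. Take a variable $x_I$ for each non-empty $I\subseteq\{1,\ldots,m\}$ with $|I|\leq K$, and further variables $x'_1,\ldots,x'_m$. Order them so that $x_{\{1\}},\ldots,x_{\{m\}},x'_1,\ldots,x'_m$ come first. Let $x_\emptyset$ be the name $0$, and let $N=\{x_{\{1\}},\ldots,x_{\{m\}}\}$. We build a derivation from the root down. The sets and bits in its slots are produced by the singleton, union and $\cond$ gates.

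Suppose $P$ and $P'$ are non-empty and we choose a name for the sum of each pair in $P\times P'$. If $S$ is the set of chosen names, then $\Sum(P,P',S)$ has a derivation with $O(|P||P'|)$ applications of (Add), (Join) and (Swap). In this way derive $\Sum(N,\{1\},\{x'_1,\ldots,x'_m\})$, with the equations $x_{\{k\}}+1=x'_k$.

For $\Split(\kappa_N;N)$, apply (Split) with two parts of nearly equal size until singletons are reached. There are at most $4^{\lceil\log m\rceil}\leq 4m^2$ branches. Each ends in the context of a chain $M_0,\ldots,M_J$ with $J\leq\lceil\log m\rceil$. Apply (Stop) if $J\geq J_0$, and (Stop$_J$) otherwise, with $D_k=M_k$. Then follow the run of the program, using $M_c$ for a counter of value $c$. All side conditions hold identically, by Lemma~\ref{lem:succ}(i). The run halts with counters at most $J$, so its length is polynomial in $J$.

At an emit, choose $x_{I\triangle I'}$ as the sum of $x_I$ and $x_{I'}$. After $h$ emits, $S$ contains only names $x_I$ with $|I|\leq 2^h$. There are $H(J)\leq H(\lceil\log m\rceil)$ emits, so all these names exist. The whole construction takes time polynomial in $p(m)$.

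For any $\alpha\in\{0,1\}^m$, the assignment $x_I=\sum_{k\in I}\alpha_k$ and $x'_k=\alpha_k+1$, modulo $2$, makes every flag true. Conversely, every point of $V(w)$ has $x_{\{k\}}\in\{0,1\}$ and $x'_k=x_{\{k\}}+1$. This proves (G3), and Lemma~\ref{lem:gates}.
\qed

\section{Discussion}

Theorem~\ref{thm:martin} reduces the classification of $\QCSP(\Inv(\mathbb{A}))$ to that of the CSP, as long as all co-NP-hard problems are counted as one case. Theorem~\ref{thm:all} shows that this case has no finite refinement by complexity, unless $\Dtwo=\Ptwo$. The cause lies in the algebras themselves. It persists under every encoding from lists of tuples to circuits, and the bound (G2) holds however long the pp-definitions are.

There is a contrast with the gap theorem on which the Revised Chen Conjecture rests. The number of tuples needed to generate $\mathbb{A}^n$ is polynomial or exponential \cite{ZhukGap}. In our examples, the number of plays for which the existential player must solve a fresh NP-hard problem can grow at intermediate rates, such as $2^{\Theta(\log^d n)}$.

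Our upper bound is a Turing reduction, and we have not determined the many-one degrees. The domain $A$ is large, and we have not tried to minimise it. Our algebras are given by finitely many relations, and we do not know that they are generated by finitely many operations. Whether a finite classification exists for algebras with finitely many basic operations is left open.

\end{document}
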